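# A Short Proof of Fast Partition-Based Cross-Validation With Centering and Scaling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Engstrøm and Jensen showed that the products $\mathbf{X}^\mathbf{T}\mathbf{X}$ and $\mathbf{X}^\mathbf{T}\mathbf{Y}$ of all training partitions in a cross-validation, each centered and scaled by its own statistics, can be computed in the asymptotic time and space needed for one such pair of products. We give a short, self-contained proof. Training variances and preprocessed product entries are, up to a divisor, all sums of the form $\sum(u-a)(v-b)$ for two columns $u,v$ and two numbers $a,b$. We evaluate this sum with $a$ and $b$ left free. The definitions of centering and scaling can then be executed as they stand, and one lemma gives correctness for all 16 preprocessing combinations. We recover the time and space bounds, the guarantees for the original algorithms, and the fact that exactly 12 combinations are distinct.

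## 1 | Introduction

Ridge regression, principal component analysis, and partial least squares can be fitted from the products $\mathbf{X}^\mathbf{T}\mathbf{X}$ and $\mathbf{X}^\mathbf{T}\mathbf{Y}$, where $\mathbf{X}\in\mathbb{R}^{N\times K}$ holds the features of $N$ samples and $\mathbf{Y}\in\mathbb{R}^{N\times M}$ holds their responses. In $P$-fold cross-validation, these products are needed for $P$ training partitions. If the columns are centered or scaled, each training partition must supply its own means and standard deviations, or else validation samples leak into the model.

Engstrøm and Jensen [1] proved that this can be done for all folds in $\Theta(NK(K+M))$ time and $\Theta((K+N)(K+M))$ space, which is faster than recomputation by a factor of $\Theta(P)$ (their Propositions 17–22). The folds may have arbitrary sizes. The result covers all 16 ways to center and scale $\mathbf{X}$ and $\mathbf{Y}$, and 12 of these give distinct pairs of products (their Section 6).

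Their correctness proof has three stages, for raw, centered, and scaled data. It removes the validation rows separately from products, means, sums, and sums of squares. It then uses identities for stacked mean matrices, an expansion of the standard deviation, and an identity for Hadamard division. Their Proposition 17 rests on ten lemmas and six earlier propositions, several of which repeat an argument with $\mathbf{X}$ and $\mathbf{Y}$ exchanged.

In this paper, one lemma takes the place of these. The simplification is to treat the shift of a column as an arbitrary number, without using that it is a mean. Variances, raw products, and products centered on one or both sides then come from a single expression (Lemma 1). Correctness follows by substitution (Proposition 1), and the time and space bounds follow by counting (Propositions 2 and 3). The result and, in substance, the algorithm belong to [1], and the algebra is classical. Our contribution is the shorter proof.

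Section 2 reviews earlier work, and Section 3 contains the proof. Section 4 counts the distinct preprocessing combinations. Section 5 confirms that the proof also covers the algorithms as written in [1], and Section 6 concludes.

## 2 | Related Work

Subtracting validation products from the products of the whole data set is due to Lindgren et al. [2], and we use that idea unchanged. Engstrøm and Jensen [1] extended it to centering and scaling by training statistics. Fast cross-validation is also the subject of a chapter in Engstrøm's thesis [3]; our comparisons are with the journal article.

The closest other argument we know is by Yang [4], who cross-validates standardized penalized regression from the count, sums, and second-order sums of each fold. These are the statistics we use. Yang treats one response and one form of preprocessing, through the usual centering identity and a diagonal scaling matrix. That algorithm stores all $P$ fold summaries and adds $P-1$ of them for each training partition, so it does not attain the bounds of [1] for large $P$. Huling and Qian [5] similarly reuse fold-wise products. More generally, Izbicki [6] obtains fast cross-validation from algebraic structure on models, and Cao and Yang [7] remove samples from a model by writing its training procedure in terms of sums. Our proof is an instance of this summation viewpoint.

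Recovering covariances and correlations from the cross-product matrix of $[\mathbf{1}\ \mathbf{X}\ \mathbf{Y}]$ is standard in statistical computing (see, e.g., [8]), as is the expansion of shifted sums of squares [9]. Forming that whole matrix takes $\Theta(N(K+M)^2)$ operations, which is too many when $M\gg K$. We therefore keep only the diagonal of its $\mathbf{Y}^\mathbf{T}\mathbf{Y}$ block, as [1] does. No result from these works is assumed below.

## 3 | Cross-Validation With Centering and Scaling

Let $K,M\ge1$ and $R=\{1,\dots,N\}$. We write $z_1,\dots,z_K$ for the columns of $\mathbf{X}$ and $z_{K+1},\dots,z_{K+M}$ for those of $\mathbf{Y}$. Columns are regarded as functions on $R$, and arithmetic on them is pointwise. For $S\subseteq R$, we abbreviate $\sum_{n\in S}f(n)$ to $\sum_S f$. The two matrix products together have $D=K(K+M)$ entries.

**Definition 1.** A *partitioning* is an array $\mathcal{P}$ that assigns each $n\in R$ a label in $\{1,\dots,P\}$, where $2\le P\le N$ and every label occurs. Fold $p$ has *validation partition* $V_p=\{n\in R\mid\mathcal{P}[n]=p\}$ and *training partition* $T_p=R\setminus V_p$. If scaling is used, we require $|T_p|\ge2$ for all $p$, as in [1].

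**Definition 2.** A *preprocessing combination* specifies, for each of $\mathbf{X}$ and $\mathbf{Y}$, whether its columns are centered and whether they are scaled. For a training partition $T$ of size $t$, the mean and sample standard deviation of column $j$ are

$$\mu_j=\frac1t\sum_T z_j,\qquad \sigma_j=\Big(\frac1{t-1}\sum_T(z_j-\mu_j)^2\Big)^{1/2}, \tag{1}$$

where $\sigma_j$ is needed only for scaled columns. The *shift* $a_j$ is $\mu_j$ if column $j$ is centered, and $0$ otherwise. The *divisor* $d_j$ is $\sigma_j$ if column $j$ is scaled and $\sigma_j\neq0$, and $1$ otherwise. The preprocessed products $\mathbf{X}_T^\mathbf{T}\mathbf{X}_T$ and $\mathbf{X}_T^\mathbf{T}\mathbf{Y}_T$, placed side by side, form the matrix $\mathbf{G}$ with entries

$$\mathbf{G}_{ij}=\sum_T\frac{z_i-a_i}{d_i}\cdot\frac{z_j-a_j}{d_j},\qquad i\le K,\quad j\le K+M. \tag{2}$$

The *baseline algorithm* evaluates (1) and (2) for each fold by summing over $T_p$. Algorithm 1 evaluates the same formulas from a table.

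**Definition 3.** The *monomials* are the columns $z_j$ and the products $z_iz_j$ for which $i\le K$ or $i=j$. Given a number $t$ and a table $s$ indexed by the monomials, we define, for such $i,j$ and any real $a,b$,

$$Q_{ij}(a,b)=s[z_iz_j]-a\,s[z_j]-b\,s[z_i]+t\,ab. \tag{3}$$

---

**Algorithm 1** Fast Cross-Validation for Any Preprocessing Combination

**Input:** $\mathbf{X}$, $\mathbf{Y}$, a partitioning $\mathcal{P}$, and a preprocessing combination

1: Build lists $V_1,\dots,V_P$ by appending each $n\in R$ to list $\mathcal{P}[n]$

2: $r[m]\leftarrow\sum_R m$ for every monomial $m$

3: **for** $p\in\{1,\dots,P\}$ **do**

4: $\quad t\leftarrow N-|V_p|$, and $s[m]\leftarrow r[m]-\sum_{V_p}m$ for every monomial $m$

5: $\quad\mu_j\leftarrow s[z_j]/t$ for every column $j$

6: $\quad\sigma_j\leftarrow\big(Q_{jj}(\mu_j,\mu_j)/(t-1)\big)^{1/2}$ for every scaled column $j$

7: $\quad$Choose every $a_j$ and $d_j$ by the rule in Definition 2

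8: $\quad\mathbf{G}_{ij}\leftarrow Q_{ij}(a_i,a_j)/(d_id_j)$ for all $i\le K$ and $j\le K+M$, and report $\mathbf{G}$

9: **end for**

---

### 3.1 | Correctness

As in [1], arithmetic is exact.¹

**Lemma 1.** *Let $T=T_p$. After step 4 in fold $p$, we have $s[m]=\sum_T m$ for every monomial $m$. Moreover, if $i\le K$ or $i=j$, then*

$$Q_{ij}(a,b)=\sum_T(z_i-a)(z_j-b)\qquad\text{for all real }a,b.$$

*Proof.* Since $R$ is the disjoint union of $T$ and $V_p$, step 4 gives $t=|T|$ and $s[m]=\sum_T m$. Now sum the identity $(z_i-a)(z_j-b)=z_iz_j-az_j-bz_i+ab$ over $T$. □

**Proposition 1** (Correctness). *For every preprocessing combination and every fold, Algorithm 1 reports the matrix $\mathbf{G}$ of Definition 2.*

*Proof.* By Lemma 1, steps 5 and 6 evaluate (1). Step 7 therefore selects the shifts and divisors of Definition 2. By Lemma 1 again, step 8 evaluates (2). □

In particular, there is no leakage, because (1) and (2) involve only the rows in $T$.

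### 3.2 | Computational Complexity

We use the cost model of [1]. Scalar operations, including square roots and array accesses, have unit cost, and matrix products are computed entry by entry. Space is the number of entries held at one time, so each fold reuses the storage of the previous one.

**Proposition 2.** *Algorithm 1 takes $\Theta(NK(K+M))$ operations. The baseline takes $\Theta(PNK(K+M))$, which is $\Theta(P)$ times as many.*

*Proof.* There are $\Theta(D)$ monomials, so steps 1 and 2 cost $\Theta(ND)$. In fold $p$, step 4 costs $\Theta(|V_p|D)$. Steps 5–8 cost $\Theta(D)$, because (3) has four terms. Since $|V_p|\ge1$ and $\sum_p|V_p|=N$, the total is $\Theta(ND)$.

In fold $p$, the baseline spends $O(N)$ operations listing $T_p$ and $\Theta(|T_p|D)$ on (1) and (2). Since $\sum_p|T_p|=(P-1)N$ and $P\ge2$, its total is $\Theta(PND)$. □

**Proposition 3.** *Algorithm 1 and the baseline both store $\Theta((K+N)(K+M))$ entries.*

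*Proof.* The input and the index lists occupy $\Theta(N(K+M))$ entries. The matrix $\mathbf{G}$, the column statistics, and, for Algorithm 1, the tables $r$ and $s$ together occupy $\Theta(K(K+M))$. □

## 4 | Preprocessing Combinations

Section 3 applies to all 16 combinations without distinguishing cases. To see which of them coincide, write $a_j=\varepsilon_j\mu_j$, where $\varepsilon_j\in\{0,1\}$ records whether column $j$ is centered. Substituting $s[z_j]=t\mu_j$ in (3), and using $\varepsilon_i+\varepsilon_j-\varepsilon_i\varepsilon_j=\max(\varepsilon_i,\varepsilon_j)$, gives

$$\mathbf{G}_{ij}=\frac{s[z_iz_j]-\max(\varepsilon_i,\varepsilon_j)\,t\mu_i\mu_j}{d_id_j}. \tag{4}$$

We call two versions of a product *distinct* if they differ on some input.

**Proposition 4.** *The 16 combinations give exactly 4 distinct versions of $\mathbf{X}_T^\mathbf{T}\mathbf{X}_T$, 8 of $\mathbf{X}_T^\mathbf{T}\mathbf{Y}_T$, and 12 of the pair.*

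*Proof.* The first product depends only on the two choices made for $\mathbf{X}$. By (4), the second depends only on the two scaling choices and on whether anything is centered. For the pair, there are thus three centering cases: nothing is centered, only $\mathbf{Y}$ is centered, or $\mathbf{X}$ is centered. This gives the upper bounds $4$, $8$, and $3\cdot4=12$.

For the lower bounds, take a training partition of three rows on which every column of $\mathbf{X}$ is $(0,2,4)$ and every column of $\mathbf{Y}$ is $(0,3,6)$. Then $\mu_j=\sigma_j=2$ in $\mathbf{X}$ and $\mu_j=\sigma_j=3$ in $\mathbf{Y}$. Each product is a constant matrix, with the value given in Table 1. The table has 4 different first coordinates, 8 different second coordinates, and 12 different pairs. □

**TABLE 1** | Entries of the preprocessed pair $(\mathbf{X}_T^\mathbf{T}\mathbf{X}_T,\ \mathbf{X}_T^\mathbf{T}\mathbf{Y}_T)$ in the proof of Proposition 4.

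| Scaled | Nothing centered | Only $\mathbf{Y}$ centered | $\mathbf{X}$ or both centered |
|---|---|---|---|
| Neither | (20, 30) | (20, 12) | (8, 12) |
| $\mathbf{X}$ | (5, 15) | (5, 6) | (2, 6) |
| $\mathbf{Y}$ | (20, 10) | (20, 4) | (8, 4) |
| Both | (5, 5) | (5, 2) | (2, 2) |

## 5 | The Original Algorithms

The propositions in [1] concern particular algorithms, so we check that these are covered too. Read entry by entry, their Algorithm 7 forms the table $s$ by the subtraction in our step 4. With $V=V_p$, it then computes

$$\mu_j=\frac Nt\cdot\frac{\sum_R z_j}{N}-\frac{|V|}{t}\cdot\frac{\sum_V z_j}{|V|},\qquad \sigma_j=\Big(\frac{t\mu_j^2+s[z_j^2]-2\mu_js[z_j]}{t-1}\Big)^{1/2}. \tag{5}$$

It replaces each zero $\sigma_j$ by $1$ and returns $(s[z_iz_j]-t\mu_i\mu_j)/(\sigma_i\sigma_j)$. Their Algorithm 5 computes only the numerator of this quotient, and their Algorithm 3 computes only $s[z_iz_j]$.

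**Proposition 5.** *Algorithms 3, 5, and 7 of [1] return $\mathbf{G}$ for no preprocessing, for centering of both matrices, and for centering and scaling of both matrices, respectively. Each takes $\Theta(NK(K+M))$ operations and stores $\Theta((K+N)(K+M))$ entries.*

*Proof.* In (5), the first expression cancels to $s[z_j]/t$, and the numerator in the second is $Q_{jj}(\mu_j,\mu_j)$. These are our steps 5 and 6, so the returned values are the corresponding cases of (4).

Each algorithm forms $\Theta(D)$ sums over $R$ and over each $V_p$, and uses $O(D)$ further operations and entries per fold. It also copies the validation rows, which takes $O(|V_p|(K+M))$ operations and entries. The counts in Propositions 2 and 3 therefore apply. □

## 6 | Conclusion

The result of Engstrøm and Jensen [1] follows from two facts: a training sum is a full sum minus a validation sum, and $(u-a)(v-b)$ expands into four terms. Leaving $a$ and $b$ free lets one calculation serve for the variances, both matrix products, and every preprocessing combination. The same proof allows each column its own shift and nonzero divisor, provided they can be computed from $\mu_j$ and $\sigma_j$ in constant time. Pareto scaling, which divides by $\sqrt{\sigma_j}$, is one example.

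### Endnotes

¹ In floating-point arithmetic, subtracting large and nearly equal sums can lose accuracy [9]. This affects Algorithm 1 and the fast algorithms of [1] alike, and we make no claim about rounding error.
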